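# How much Fisher separation does a convex frequency band require?

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study off-the-grid recovery of at most $s$ spikes in $\mathbb R^d$ from Fourier samples confined to an arbitrary convex band. Separation is measured in the Fisher metric of the band. Let $k=\min(d,\log s)$ and $\Delta_{s,d}=\min\{\log s,\sqrt{k\log(ed/k)}\}$. We show that every band carries a sampling law, independent of the spikes, for which separation $C\Delta_{s,d}$ gives a well-conditioned kernel and stable recovery. The number of samples is linear in the sparsity, up to logarithms and a power of $d$. On the cube, no sampling law is well conditioned at separation $c\Delta_{s,d}$. When the number of spikes is unrestricted, the critical separation for exact recovery from the whole band has order $\sqrt d$ for every band.

## I. INTRODUCTION

Let $B\subset\mathbb R^d$ be a convex body, which we call the *band*, and let $\Lambda$ be a probability law on $B$. For a complex measure $\mu$, write $\hat\mu(\omega)=\int e^{i\langle\omega,x\rangle}d\mu(x)$. Draw $\omega_1,\dots,\omega_m$ independently from $\Lambda$ and put $\Phi\mu=m^{-1/2}(\hat\mu(\omega_l))_{l\le m}$. A measure $\mu_0=\sum_{j=1}^na_j\delta_{x_j}$ on a compact set $\mathcal X\subset\mathbb R^d$ is observed through $y=\Phi\mu_0+w$, with $|w|\le\delta$. It is estimated by the BLASSO,

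$$\min_{\mu\in\mathcal M(\mathcal X)}\ |\mu|(\mathcal X)+\frac1{2\lambda}|\Phi\mu-y|^2.\tag{1}$$

Guarantees for (1) require the spikes to be separated. Poon, Keriven and Peyré [1], [2] proposed to measure this separation in the Fisher metric. They then computed a sufficient separation kernel by kernel, with very different outcomes: $\sqrt d\,s^{1/4}$ for a weighted discrete cube, and $\sqrt{\log s}$ for Gaussian frequencies, which are not band-limited.

For Fourier features, the Fisher metric retains only the covariance of the frequencies. We ask what this covariance alone guarantees. *Which Fisher separation suffices for $s$ spikes in dimension $d$, whatever the shape of the band, if the samples are weighted well?*

### A. Previous works and contributions

Recovery under a separation condition was established in [3], and with random subsampling in [4]. For the cube, Huang and Kakade [5] used Gaussian frequencies to show that a separation logarithmic in $sd$ suffices for a tensor method. The conditioning of separated exponentials is the subject of Ingham inequalities; see [6], [7] for cubes and balls and [8] for convex sets. These are stated independently of $s$.

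We determine the worst case over all convex bands, jointly in $s$ and $d$, up to absolute constants (Table I). The upper bound holds for every band. The lower bound holds for every law on the cube. To our knowledge, the sharp order was not known even for the cube.

The main step is to place inside a dilate of $B$ a law whose Fisher information relative to the Gaussian is exponentially small in the squared dilation factor (Proposition 1). For a bounded dilation this is an $O(d)$ bound on a Dirichlet eigenvalue, and bounds of that kind were recently studied in [13]–[15]. It is the exponential decay that produces the factor $\log(ed/k)$.

We use Eldan's stochastic localisation [10] and Letwin's third moment bound [9]. Lemma 1 adapts the Gaussian comparison method of Maurey and Eldan–Lehec [11], as developed in [12], and we claim no novelty for that method. The correction scheme in Proposition 1 is inspired by golfing [16] and by the adapted integration by parts of [17]. The passage from a kernel to recovery follows [1], and we do not improve its sample complexity.

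## II. THE FISHER METRIC OF A BAND

Translating all frequencies amounts to modulating $\mu$, which does not affect (1). So, once a law $\Lambda$ is fixed, we place the origin of the frequencies at its mean. The limit kernel and the metric tensor of [1] are then

$$K(x,x')=\kappa(x'-x),\qquad \kappa(x)=\mathbb E\,e^{i\langle\omega-\mathbb E\omega,\,x\rangle},\qquad H=\nabla_1\nabla_2K(x,x)=\operatorname{Cov}(\Lambda).$$

The *Fisher distance of the band* is that of its uniform law:

$$d_B(x,x')^2=\langle\operatorname{Cov}(B)(x-x'),\,x-x'\rangle .$$

A set is *$\Delta$-separated* if its points are at mutual $d_B$-distance at least $\Delta$. After a linear change of variables we may assume $\operatorname{Cov}(B)=I$, so that $d_B$ is the Euclidean distance. We do so throughout, except for the cube $[-1,1]^d$, where $d_B(x,x')=|x-x'|/\sqrt3$.

The *Gram matrix* of the points $x_j$ is the matrix of the quadratic form $a\mapsto\mathbb E_\Lambda|\sum_ja_je^{i\langle\omega,x_j\rangle}|^2$.

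We write $\|\nabla^r\eta(x)\|$ for the norm of the $r$-th derivative as a multilinear form on $\mathbb C^d$, and $\|\eta\|_{C^2(S)}=\sup_{x\in S}\max_{r\le2}\|\nabla^r\eta(x)\|$. The letters $c,C$ denote positive absolute constants, and $C_h$ depends only on $h$. For $3\le s\le\infty$, set

$$k=\min(d,\log s),\qquad \Delta_{s,d}=\min\Big\{\log s,\ \sqrt{k\log(ed/k)}\Big\}.$$

## III. RESULTS

The first result says that every band carries an admissible kernel, with constants that do not depend on the band or the dimension.

**Theorem 1.** *Let $B\subset\mathbb R^d$ be a convex body with $\operatorname{Cov}(B)=I$. Let $3\le s\le\infty$ and $0<h<1$. There is a law $\Lambda$ on $B$ with the following properties.*

1. *Uniform bounds: $cI\preceq H\preceq CI$, $\|\nabla^r\kappa\|\le C$ for $r\le3$, and $|\omega-\mathbb E\omega|\le C_h\sqrt d$ almost surely.*
2. *Curvature: $|\kappa(x)|\le1-c_0\min(1,|x|^2)$ for all $x$.*
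3. *Decay: if $n\le s$ and $0,z_1,\dots,z_n$ are $C_h\Delta_{s,d}$-separated, then $\sum_{j=1}^n\|\nabla^r\kappa(z_j)\|\le h$ for $0\le r\le3$.*

*The constants $c,c_0,C$ are absolute. In particular, the Gram matrix of at most $s$ points that are $C_h\Delta_{s,d}$-separated has its spectrum in $[1-h,1+h]$.*

By 1), the Fisher metric of $\Lambda$ is equivalent to that of the band.

For the recovery result, let $(V_j)$ be a Voronoi partition of $\mathbb R^d$ for the points $x_j$, and put $\theta(x)=\min\{1,\min_jd_B(x,x_j)^2\}$.

**Theorem 2.** *Let $\Lambda$ be given by Theorem 1, with $h$ a small enough absolute constant. Let $\mu_0$ have $n\le s$ spikes, with arbitrary nonzero complex amplitudes and $C\Delta_{s,d}$-separated positions.*

*(a) Among finite measures on $\mathbb R^d$ with $\hat\mu=\hat\mu_0$ on $B$, the measure $\mu_0$ is the unique one of least total variation.*

*(b) Suppose that $\mathcal X$ contains the spikes and has $d_B$-diameter at most $R$. Let $0<\rho<1$, $N=2nd(1+R)$, and*

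$$m\ge C\,n\,d^2\log(2nd)\log(N^d/\rho).$$

*With probability at least $1-\rho$, for all $\delta>0$ and $|w|\le\delta$, every solution $\mu$ of (1) with $\lambda=\delta/\sqrt n$ satisfies*

$$\int\theta\,d|\mu|+\max_j|\mu(V_j)-a_j|\le C\sqrt n\,\delta .$$

The first term is the cost of transporting $|\mu|$ to the true positions, for the truncated squared Fisher distance. Our last result shows that the separation is sharp.

**Theorem 3.** *(a) Let $B=[-1,1]^d$ and $3\le s\le\infty$. For every law $\Lambda$ on $B$, there is a $c\Delta_{s,d}$-separated set of at most $s$ points whose Gram matrix has an eigenvalue at most $\frac14e^{-ck}$.*

*(b) For every convex body $B$ and every $\Delta<\sqrt d/e$, some measure $\mu_0$ with finite $\Delta$-separated support does not minimise the total variation subject to $\hat\mu=\hat\mu_0$ on $B$.*

| Number of spikes | $s\le d$ | $d\le s\le e^d$ | $s\ge e^d$ |
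|---|---|---|---|
| Order of $\Delta_{s,d}$ | $\log s$ | $\sqrt{\log s\,\log(ed/\log s)}$ | $\sqrt d$ |

**TABLE I.** The Fisher separation at which every convex band has a well-conditioned sampling law. It is necessary for the cube. The bound of [1], [2] for the weighted discrete cube is $\sqrt d\,s^{1/4}$.

For finite $s$, our lower bound concerns conditioning, and we do not claim that it is the threshold for noiseless recovery. For $s=\infty$, Theorems 2(a) and 3(b) identify that threshold as $\sqrt d$, up to constants, for each individual band. We also make no claim that $\Lambda$ can be sampled efficiently.

Some weighting is needed. Under the uniform law on the cube, the Gram matrix of $\{0,t\}^d$ has smallest eigenvalue $(1-|\sin t|/t)^d$. Uniform sampling therefore needs separation at least of order $d$ when $s=2^d$.

## IV. AN ALMOST GAUSSIAN LAW INSIDE THE BAND

In this section and the next, $B$ has barycentre $0$ and covariance $I$. We denote by $\gamma$ the standard Gaussian measure, and $G\sim\gamma$.

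We use three facts about an isotropic log-concave vector $\xi$ and a unit vector $u$. The density of $\langle\xi,u\rangle$ is at most $1$, and $\mathbb E|\langle\xi,u\rangle|^3\le C$; see [18, Section 5]. Moreover, by [9, Theorem 1.2 and the proof of Theorem 1.1],

$$\big\|\mathbb E\,\langle\xi,u\rangle\,\xi\xi^\top\big\|_{\rm HS}^2\le8.\tag{2}$$

**Lemma 1.** *For every integer $q\ge1$, $\ \mathbb E\operatorname{dist}(G,11\sqrt q\,B)^2\le d\,e^{-q}$.*

*Proof.* Stochastic localisation [10], [11, Section 2] provides log-concave laws on $B$, starting from the uniform law and driven by a Brownian motion $W$. Their barycentres $b_t\in B$ and covariances $A_t\succ0$ satisfy $b_0=0$, $A_0=I$ and

$$db_t=A_t^{1/2}dW_t,\qquad dA_t=\sum_iA_t^{1/2}T_iA_t^{1/2}\,dW_t^i-A_t\,dt.$$

Here $T_i=\mathbb E\,\xi_i\xi\xi^\top$, where $\xi$ is the isotropic image of the law at time $t$. By (2), $\sum_iT_i^2\preceq8I$.

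Let $F_t=\operatorname{tr}A_t^{-q}$. In an eigenbasis of $A_t$, with eigenvalues $\lambda_a$, Itô's formula gives the drift of $F_t$ as

$$qF_t+\frac q2\sum_{i,a,b}(T_i)_{ab}^2\sum_{l=0}^q\lambda_a^{-l}\lambda_b^{l-q}.$$

The inner sum is at most $\frac{q+1}2(\lambda_a^{-q}+\lambda_b^{-q})$. The drift is thus at most $(q+4q(q+1))F_t\le9q^2F_t$. So $e^{-9q^2t}F_t$ is a nonnegative local supermartingale. For $t\le t_0=1/(27q)$, it follows that

$$\mathbb E\,\#\{a:\lambda_a<1/4\}\le4^{-q}e^{q/3}d\le d\,e^{-q}.\tag{3}$$

Define, by functional calculus,

$$S=\min(I,\tfrac12A_t^{-1/2}),\qquad S'=(I-S^2)^{1/2},\qquad D=(\tfrac12I-A_t^{1/2})_+ .$$

Take an independent Brownian motion $W'$, and set $dX=S\,dW+S'dW'$ and $dX'=S'dW-S\,dW'$. By Lévy's theorem, $(X,X')$ is a standard Brownian motion in $\mathbb R^{2d}$. Since $dW=S\,dX+S'dX'$ and $A_t^{1/2}S=\frac12I-D$,

$$b_{t_0}=\tfrac12X_{t_0}-\int_0^{t_0}D\,dX+\int_0^{t_0}A_t^{1/2}S'\,dX'.$$

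The process $X'$ remains a Brownian motion when the filtration is enlarged by the whole path of $X$. Hence the last integral has zero mean given $X$. By convexity, $\mathbb E[b_{t_0}\mid X]\in B$. Jensen's inequality and (3) now give

$$\mathbb E\operatorname{dist}(\tfrac12X_{t_0},B)^2\le\int_0^{t_0}\mathbb E\|D\|_{\rm HS}^2\,dt\le\frac{t_0}4\,d\,e^{-q}.$$

Rescale by $2/\sqrt{t_0}\le11\sqrt q$. ∎

Projecting $G$ onto a dilate of $B$ creates a singular part on the boundary. We remove it by adding smaller independent projections, each of which corrects the preceding ones.

**Proposition 1.** *For every integer $p\ge1$, there is a random vector $Y\in C\sqrt p\,B$ with law $f^2\gamma$, where $f\in H^1(\gamma)$ and*

$$\int|\nabla f|^2d\gamma\le C\,d\,e^{-2p}.$$

*Moreover, $\mathbb E|Y-\mathbb EY|^2\le d$, and $\|\langle Y-\mathbb EY,u\rangle\|_{L^3}\le C|u|$ for all $u$.*

*Proof.* Let $G_1,G_2,\dots$ be independent copies of $G$. Let $\epsilon_j=2^{-j/2}$, so that $\sum_j\epsilon_j^2=1$. Let $\pi_j$ be the nearest-point projection onto $22\sqrt{jp}\,B$, and put

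$$Y=\sum_{j\ge1}\epsilon_j\pi_j(G_j)\in C\sqrt p\,B.$$

The variable $\langle Y,u\rangle$ is a $|u|$-Lipschitz function of $(G_j)$. The moment bounds therefore follow from the Gaussian Poincaré and concentration inequalities.

Each $\pi_j$ is the 1-Lipschitz gradient of a convex function. So $J_j=\nabla\pi_j(G_j)$ exists almost surely, and $0\preceq J_j\preceq I$. Lemma 1 gives $\mathbb E|G_j-\pi_j(G_j)|^2\le d\,e^{-4jp}$. By Gaussian integration by parts and Cauchy–Schwarz,

$$\mathbb E\|I-J_j\|_{\rm HS}^2\le\mathbb E\operatorname{tr}(I-J_j)=\mathbb E\langle G_j,G_j-\pi_j(G_j)\rangle\le d\,e^{-2jp}.$$

Define $M_0=0$ and

$$M_j=(I-J_j)(M_{j-1}+\epsilon_j^2I),\qquad Q_j=\epsilon_jI+\epsilon_j^{-1}M_{j-1}.$$

By induction, $\|M_{j-1}+\epsilon_j^2I\|\le\sum_{i\le j}\epsilon_i^2\le1$. Consequently $\mathbb E\|M_j\|_{\rm HS}^2\le d\,e^{-2jp}$. Also,

$$\epsilon_jJ_jQ_j=\epsilon_j^2I+M_{j-1}-M_j,$$

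so $\sum_j\epsilon_jJ_jQ_j=I$, with convergence in $L^2$.

The matrix $Q_j$ depends only on $G_1,\dots,G_{j-1}$. For $g\in C_c^\infty$, integration by parts in $G_j$ therefore gives

$$\mathbb E\langle\nabla g(Y),\epsilon_jJ_jQ_ju\rangle=\mathbb E\big[g(Y)\langle G_j,Q_ju\rangle\big].$$

Summing over $j$ yields

$$\mathbb E\nabla g(Y)=\mathbb E[g(Y)Z],\qquad Z=\sum_jQ_j^\top G_j.\tag{4}$$

Furthermore,

$$Z-Y=\sum_{j\ge1}\epsilon_j\big(G_j-\pi_j(G_j)\big)+\sum_{j\ge1}\epsilon_{j+1}^{-1}M_j^\top G_{j+1}.$$

Since $\sqrt2<e$, we obtain

$$\|Z-Y\|_{L^2}\le\sqrt d\sum_{j\ge1}\big(e^{-2jp}+2^{(j+1)/2}e^{-jp}\big)\le C\sqrt d\,e^{-p}.$$

By (4), the law of $Y$ has a density $\varrho\in W^{1,1}(\mathbb R^d)$, with $\nabla\varrho(y)=-\mathbb E[Z\mid Y=y]\,\varrho(y)$. Write this law as $f^2\gamma$ with $f\ge0$. Then $f\in H^1(\gamma)$ and

$$\int|\nabla f|^2d\gamma=\tfrac14\,\mathbb E\big|\mathbb E[Z-Y\mid Y]\big|^2\le C\,d\,e^{-2p}.\qquad∎$$

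## V. PROOF OF THEOREM 1

Let $U$ be uniform on $B\cap\{|\omega|\le2\sqrt d\}$. By Markov's inequality, this set has at least $3/4$ of the volume of $B$. The unit marginals of $U$ thus have bounded third moments, and log-concave densities bounded by $4/3$. Such a density has total variation at most $8/3$, so

$$|\mathbb Ee^{i\langle U,x\rangle}|\le\frac8{3|x|}.\tag{5}$$

**Lemma 2.** *For $0<\varepsilon<1$, there is a random vector $\zeta\in B$ with $|\zeta-\mathbb E\zeta|\le C_\varepsilon\sqrt d$ and $\|\langle\zeta-\mathbb E\zeta,u\rangle\|_{L^3}\le C|u|$ that satisfies*

$$\sum_{j=1}^n|\mathbb Ee^{i\langle\zeta,z_j\rangle}|^2\le\varepsilon$$

*whenever $n\le s$ and $0,z_1,\dots,z_n$ are $C_\varepsilon\Delta_{s,d}$-separated.*

*Proof.* We give one construction for each term of the minimum that defines $\Delta_{s,d}$.

*Separation $C_\varepsilon\log s$.* Let $\zeta$ be the average of $l=\lceil\log(s/\varepsilon)\rceil$ independent copies of $U$. By (5), its characteristic function has modulus at most $3^{-l}\le\varepsilon/s$ for $|z|\ge8l$. The other bounds are inherited from $U$.

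*Separation $C_\varepsilon\sqrt{k\log(ed/k)}$.* Apply Proposition 1 with $p=\lceil\log(ed/k)\rceil$, so that $\int|\nabla f|^2d\gamma\le Ck$. Put $\beta=\varepsilon/40$.

Truncating the Hermite expansion of $f$ at degree $\ell$ leaves a squared $L^2(\gamma)$ error of at most $Ck/\ell$. Take $\ell=\lceil C_\varepsilon k\rceil$ and normalise. This gives a real polynomial $P$ of degree at most $\ell$, with

$$\|P\|_{L^2(\gamma)}=1,\qquad\|f^2-P^2\|_{L^1(\gamma)}\le\beta.$$

Let $\nu=P^2\gamma$. On polynomials of degree at most $\ell$, differentiation along $z$ has $L^2(\gamma)$ operator norm at most $\sqrt\ell\,|z|$. Taylor's formula then gives $\|P(\cdot+iz)\|_{L^2(\gamma)}\le e^{\sqrt\ell|z|}$. Shifting the contour,

$$|\hat\nu(z)|=e^{-|z|^2/2}\Big|\int P(y+iz)^2d\gamma(y)\Big|\le e^{-|z|^2/4}\qquad\text{for }|z|\ge8\sqrt\ell .$$

Suppose that $z_0=0,z_1,\dots,z_n$ are $\Delta$-separated, with $n\le s$. For $l\ge1$, the number of other points within distance $(l+1)\Delta$ of $z_i$ is at most $\min\{s,(2l+3)^d\}\le5^{lk}$. If $\Delta=C_\varepsilon\sqrt k$ with $C_\varepsilon$ large enough, then for every $i$,

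$$\sum_{j\ne i}|\hat\nu(z_j-z_i)|\le\sum_{l\ge1}5^{lk}e^{-l^2\Delta^2/4}\le\beta.\tag{6}$$

The exponentials $e^{i\langle z_j,\cdot\rangle}$ thus have a Gram matrix of norm at most $2$ in $L^2(\nu)$. This gives the Bessel inequality

$$\sum_j|\widehat{g\nu}(z_j)|^2\le2\int|g|^2d\nu.\tag{7}$$

The measure $\nu$ is not supported in a dilate of $B$, but (7) allows us to cut it down. Set

$$\nu_0=\min(f^2,P^2)\,\mathbf 1_{\{|y-\mathbb EY|^2\le d/\beta\}}\,\gamma .$$

Its mass is at least $1-2\beta\ge1/2$. Hence $\nu-\nu_0=g\nu$, with $0\le g\le1$ and $\int g^2d\nu\le2\beta$. By (6) and (7),

$$\sum_{j\ge1}|\hat\nu_0(z_j)|^2\le2\beta^2+8\beta\le10\beta.$$

Let $\zeta_0$ have law proportional to $\nu_0$. Normalising multiplies the last bound by at most $4$, which gives $\varepsilon$. The law of $\zeta_0$ is at most twice that of $Y$. So $\zeta_0\in C\sqrt p\,B$, and its centred third moments are bounded independently of $\varepsilon$. Also $|\zeta_0-\mathbb E\zeta_0|\le2\sqrt{d/\beta}$.

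Finally take $\zeta=\zeta_0/(C\sqrt p)\in B$. The required separation becomes $C_\varepsilon\sqrt{kp}$, as claimed. ∎

Now let $\Lambda$ be the law of

$$\omega=\tfrac16(U+\zeta_1+\dots+\zeta_5)\in B,$$

where the summands are independent and the $\zeta_i$ are copies of $\zeta$. The upper bounds in 1) follow from the bounds on the summands.

Write $\chi_U$ and $\chi$ for the characteristic functions of $U-\mathbb EU$ and $\zeta-\mathbb E\zeta$. Then $\kappa(x)=\chi_U(x/6)\chi(x/6)^5$. The derivatives of $\chi_U$ and $\chi$ up to order three are bounded by $C$. In each term of Leibniz's formula, at least two factors $\chi$ are not differentiated. Therefore

$$\|\nabla^r\kappa(x)\|\le C|\chi(x/6)|^2,\qquad r\le3.$$

Taking $\varepsilon=ch$ proves 3).

For 2), fix a unit vector $u$ and $t>0$, and let $\xi=\langle\omega-\mathbb E\omega,u\rangle$. Its density is at most $8$, and $\mathbb P(|\xi|\le R_0)\ge1/2$ for an absolute constant $R_0$. For a suitable phase $\phi$,

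$$1-|\kappa(tu)|=\mathbb E[1-\cos(t\xi-\phi)].$$

For $\tau\le1$, the set of $|y|\le R_0$ with $\operatorname{dist}(ty-\phi,2\pi\mathbb Z)\le\tau$ has length at most $C\tau/\min(1,t)$. With $\tau=c\min(1,t)$, the probability that $\xi$ lies in this set is at most $1/4$. Hence $1-|\kappa(tu)|\ge\frac14(1-\cos\tau)$, which is 2).

Letting $t\to0$ gives $H\succeq cI$. The statement about Gram matrices follows from 3) and Gershgorin's theorem. ∎

## VI. PROOF OF THEOREM 2

### A. The limit certificate

We may assume that $\mathbb E\omega=0$ and that the spikes are $2C_h\Delta_{s,d}$-separated. For $\sigma=(\sigma_j,\sigma_j')_{j\le n}\in(\mathbb C\times\mathbb C^d)^n$, put $\|\sigma\|=\max_j\max(|\sigma_j|,|\sigma_j'|)$. Define

$$\Psi\eta=(\eta(x_j),\nabla\eta(x_j))_j,\qquad v(\omega)=\Psi e^{i\langle\omega,\cdot\rangle},\qquad\Upsilon=\mathbb E\,vv^*.$$

The diagonal blocks of $\Upsilon$ are $\operatorname{diag}(1,H)$. By property 3), its off-diagonal part has operator norm at most $2h$ for $\|\cdot\|$. For small $h$, both $\Upsilon$ and $\Upsilon^{-1}$ therefore have norm at most $C$. Since $\Upsilon$ is positive semidefinite, this also gives $cI\preceq\Upsilon\preceq CI$.

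With $\alpha=\Upsilon^{-1}\sigma$, define

$$\eta_\sigma(x)=\mathbb E\big[v(\omega)^*\alpha\,e^{i\langle\omega,x\rangle}\big]=\sum_j\big(\alpha_j\kappa(x-x_j)-\alpha_j'\cdot\nabla\kappa(x-x_j)\big).$$

Then $\Psi\eta_\sigma=\sigma$. If $x\in\overline{V_j}$, property 3) applies to the points $x-x_i$ with $i\ne j$. Together with 1), it gives $\|\eta_\sigma\|_{C^2(\mathbb R^d)}\le C\|\sigma\|$.

Call $\sigma$ *flat* if $\|\sigma\|\le1$ and all $\sigma_j'$ vanish. In that case $\|\alpha-\sigma\|\le Ch$. For $h$ small enough, it follows that

$$\|\eta_\sigma-\sigma_j\kappa(\cdot-x_j)\|_{C^2(\overline{V_j})}\le Ch\le c_0/4.$$

Let $\mathcal C$ be a convex set containing the spikes, and let $\sigma$ be flat. Suppose that

$$\Psi\eta=\sigma,\qquad\|\eta-\eta_\sigma\|_{C^2(\mathcal C)}\le c_0/4.\tag{8}$$

The closed Voronoi cells are convex. Taylor's formula at $x_j$ thus gives $|\eta-\sigma_j\kappa(\cdot-x_j)|\le\frac{c_0}2\theta$ on $V_j\cap\mathcal C$. Using 2) and the bound $|\kappa(x)-1|\le C\min(1,|x|^2)$, we get

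$$|\eta|\le1-\tfrac{c_0}2\theta\quad\text{and}\quad|\eta-\sigma_j|\le C\theta\qquad\text{on }V_j\cap\mathcal C.\tag{9}$$

To prove (a), take the flat $\sigma$ with $\sigma_j=\bar a_j/|a_j|$, and take $\eta=\eta_\sigma$ and $\mathcal C=\mathbb R^d$. If $\hat\mu=\hat\mu_0$ on $B$, then

$$|\mu_0|(\mathbb R^d)=\int\eta\,d\mu\le|\mu|(\mathbb R^d)-\frac{c_0}2\int\theta\,d|\mu|.$$

So $\mu_0$ is a minimiser, and every minimiser is supported on $\{x_j\}$. Invertibility of the Gram matrix gives uniqueness.

### B. Subsampling

Let $\mathcal C$ be the convex hull of $\mathcal X$, and fix a flat $\sigma$. We construct a function

$$\eta=m^{-1/2}\sum_lq_le^{i\langle\omega_l,\cdot\rangle},\qquad|q|\le C\sqrt n,\tag{10}$$

that satisfies (8).

Fix a small absolute constant $\beta\le1/2$, and let $L=\lceil C\log(2nd)\rceil$. Choose disjoint blocks of samples $I_1,\dots,I_L$, of sizes $m_t=\lfloor\frac m2(2^{-t}+1/L)\rfloor$. Let $\Upsilon_t$ be the average of $v(\omega_l)v(\omega_l)^*$ over $I_t$. Since $|v|^2\le Cnd$, the matrix Chernoff inequality [19] gives

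$$\tfrac12\Upsilon\preceq\Upsilon_t\preceq2\Upsilon,\tag{11}$$

except with probability $2n(d+1)e^{-cm_t/(nd)}$.

For a fixed vector $\tau\in(\mathbb C\times\mathbb C^d)^n$, the function

$$\eta^t_\tau=\frac1{m_t}\sum_{l\in I_t}v(\omega_l)^*\Upsilon^{-1}\tau\;e^{i\langle\omega_l,\cdot\rangle}$$

has mean $\eta_\tau$. Its random coefficients satisfy

$$|v^*\Upsilon^{-1}\tau|\le Cn\sqrt d\,\|\tau\|,\qquad\mathbb E|v^*\Upsilon^{-1}\tau|^2\le Cn\|\tau\|^2.$$

The derivatives of $e^{i\langle\omega,x\rangle}$ of order at most two form a vector of Euclidean norm at most $Cd$. This vector is $Cd^{3/2}$-Lipschitz in $x$.

Bernstein's inequality in Hilbert space [20] states that an average of $b$ independent centred vectors, with norms at most $M$ and second moments at most $V$, exceeds $r$ in norm with probability at most $2\exp(-cbr^2/(V+Mr))$. Apply it on a net of $\mathcal C$ of mesh $c/(nd^2)$. We obtain

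$$\|\eta^t_\tau-\eta_\tau\|_{C^2(\mathcal C)}\le\beta\|\tau\|,\tag{12}$$

except with probability $N^{Cd}e^{-cm_t/(nd^2)}$.

Now run the golfing iteration $\tau_0=\sigma$, $\tau_t=\tau_{t-1}-\Psi\eta^t_{\tau_{t-1}}$. Since $\tau_{t-1}$ is independent of the block $I_t$, (12) applies at each step and gives $\|\tau_t\|\le\beta^t$. Put

$$\eta=\sum_{t=1}^L\eta^t_{\tau_{t-1}}+\frac1{m_1}\sum_{l\in I_1}v(\omega_l)^*\Upsilon_1^{-1}\tau_L\;e^{i\langle\omega_l,\cdot\rangle}.$$

Then $\Psi\eta=\sigma$. By (12) and $\|\eta_\tau\|_{C^2}\le C\|\tau\|$, the first sum is within $C\beta$ of $\eta_\sigma$ in $C^2(\mathcal C)$. By (11) and Cauchy–Schwarz, the second has $C^2$ norm at most $Cd\sqrt n\,\beta^L\le\beta$. This proves (8) when $\beta$ is small enough. Again by (11),

$$|q|^2\le Cn\sum_t\frac m{m_t}\beta^{2(t-1)}\le Cn,$$

which is (10).

We apply this construction to $n+1$ flat vectors: the one with $\sigma_j=\bar a_j/|a_j|$, and the $n$ coordinate vectors. Since $m_t\ge m/(4L)$, the assumption on $m$ makes the total failure probability at most $\rho$.

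### C. Stability

Let $\mu$ solve (1), and put $r=|\Phi\mu-y|$. Minimality gives

$$|\mu|(\mathcal X)+\frac{r^2}{2\lambda}\le|\mu_0|(\mathcal X)+\frac{\delta^2}{2\lambda}.$$

For the sign certificate, (9) and (10) give

$$|\mu_0|(\mathcal X)\le|\mu|(\mathcal X)-\frac{c_0}2\int\theta\,d|\mu|+C\sqrt n\,(r+\delta).$$

Add these inequalities, with $\lambda=\delta/\sqrt n$. We find $r\le C\delta$ and $\int\theta\,d|\mu|\le C\sqrt n\,\delta$.

The $j$-th coordinate certificate satisfies $|\eta-\mathbf 1_{V_j}|\le C\theta$ on $\mathcal X$, by (9). Hence

$$|\mu(V_j)-a_j|\le C\sqrt n\,(r+\delta)+C\int\theta\,d|\mu|\le C\sqrt n\,\delta.\qquad∎$$

## VII. PROOF OF THEOREM 3

### A. The cube

We imitate a spike at the origin by many distant, well-separated spikes. The one-dimensional ingredient is a classical extremal estimate.

**Lemma 3.** *For all $\tau,\beta>0$, there is a random pair $(t,\alpha)\in\mathbb R\times\mathbb C$ with $|t|\ge\tau$, $|\alpha|\le e^\tau$ and $|\mathbb E[\alpha e^{it\omega}]-1|\le\beta$ for all $\omega\in[-1,1]$.*

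*Proof.* It suffices to show that the constant $1$ lies in the closed absolutely convex hull, in $C[-1,1]$, of the functions $e^\tau e^{it\omega}$ with $|t|\ge\tau$. If it does not, Hahn–Banach gives a measure $\nu$ on $[-1,1]$ with $|\hat\nu(0)|>e^\tau M$, where $M=\sup_{|t|\ge\tau}|\hat\nu(t)|$. The function

$$F(z)=\int\cos\big(\omega\sqrt{z^2+\tau^2}\big)\,d\nu(\omega)$$

is entire, has exponential type at most one, and is bounded by $M$ on $\mathbb R$. By Phragmén–Lindelöf, $|\hat\nu(0)|=|F(i\tau)|\le e^\tau M$, a contradiction. ∎

If $k$ is below an absolute constant, then so is $\Delta_{s,d}$. In that case the points $0$ and $te_1$, for a small constant $t$, prove (a), because $\mathbb E_\Lambda|1-e^{it\omega_1}|^2\le t^2$.

Assume now that $k$ is large, and set

$$L=\log\frac{ed}k,\qquad l=\Big\lceil\frac k{100L}\Big\rceil,\qquad b=\Big\lfloor\frac dl\Big\rfloor,\qquad\tau=\frac k{2000\,l},\qquad n=\lceil e^{k/500}\rceil.$$

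Then $l\le k/50$, $b\ge4e^L$ and $n+1\le s$.

Fix $l$ disjoint groups of $b$ coordinates. Independently for each group $g$, choose a uniform coordinate $i_g$ in it and a pair $(t_g,\alpha_g)$ from Lemma 3. Put

$$x=\sum_gt_ge_{i_g},\qquad a=\prod_g\alpha_g .$$

Then $|x|\ge\tau\sqrt l$ and $|a|\le e^{k/2000}$. By independence,

$$\big|\mathbb E[ae^{i\langle\omega,x\rangle}]-1\big|\le(1+\beta)^l-1\qquad\text{for all }\omega\in B.$$

Take $n$ independent copies $(x_j,a_j)$, and let $\mu=\delta_0-\frac1n\sum_ja_j\delta_{x_j}$. For $\beta$ small enough and every $\omega\in B$,

$$\mathbb E|\hat\mu(\omega)|^2\le\frac{e^{k/1000}}n+\big((1+\beta)^l-1\big)^2\le2e^{-k/1000}.$$

By Markov's inequality, $\int|\hat\mu|^2d\Lambda\le4e^{-k/1000}$ with probability at least $1/2$.

Two copies choose the same coordinate in at least $l/2$ groups with probability at most

$$2^lb^{-l/2}\le e^{-Ll/2}\le e^{-k/200}.$$

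Otherwise their distance is at least $\tau\sqrt l$. For large $k$ we have $\binom n2e^{-k/200}\le1/4$. So there is a realisation in which $\int|\hat\mu|^2d\Lambda\le4e^{-k/1000}$ and the points $0,x_1,\dots,x_n$ have mutual distances at least

$$\tau\sqrt l=\frac k{2000\sqrt l}\ge c\min(k,\sqrt{kL})=c\,\Delta_{s,d}.$$

The amplitude of $\mu$ at $0$ equals one. Thus the Gram matrix has an eigenvalue at most $4e^{-k/1000}$, which is at most $\frac14e^{-k/2000}$ for large $k$. This proves (a).

### B. An arbitrary band

We use the classical density obstruction. Let $\operatorname{Cov}(B)=I$, and let $E$ be the Euclidean ball of radius $\Delta$. The Gaussian maximises entropy at fixed covariance, so $\operatorname{vol}B\le(2\pi e)^{d/2}$. Also $\operatorname{vol}E\le(2\pi e\Delta^2/d)^{d/2}$. Hence $\Delta<\sqrt d/e$ implies

$$\operatorname{vol}B\cdot\operatorname{vol}E<(2\pi)^d.\tag{13}$$

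By the Minkowski–Hlawka theorem, for every $V>\operatorname{vol}E$ there is a lattice $\Gamma$ of covolume $V$ with $\Gamma\cap E=\{0\}$. By (13), we may choose $V$ with $\operatorname{vol}B<(2\pi)^d/V$.

The image of $B$ in the torus $\mathbb R^d/2\pi\Gamma^*$ is then a proper compact subset. Some nonzero smooth function on the torus vanishes on it. This function is $\hat\nu$ for a nonzero finite measure $\nu$ on $\Gamma$.

Choose a finite set $F\subset\Gamma$ with $|\nu|(F)>|\nu|(\Gamma\setminus F)$. The measure $\mu_0=\nu|_F$ is $\Delta$-separated. The measure $-\nu|_{\Gamma\setminus F}$ has the same Fourier transform on $B$ and strictly smaller total variation. ∎

*Remark.* This argument uses only (13). Theorem 2(a) with $s=\infty$ therefore forces $(\operatorname{vol}B)^{1/d}\ge c$ whenever $\operatorname{Cov}(B)=I$, which is the slicing theorem of Klartag and Lehec [21]. This explains why a deep geometric input such as (2) enters the proof.
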